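# THE ASYMPTOTIC ERROR OF EXTRAGRADIENT ALGORITHMS FOR SPLIT PSEUDOMONOTONE EQUILIBRIUM PROBLEMS ON THE CONE OF ABSOLUTELY MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the behaviour in norm of a weakly convergent extragradient algorithm for split pseudomonotone equilibrium and fixed point problems, posed on the cone of power series with nonnegative coefficients in $L^2[0,1]$. We assume that the solution $x^*$ is a polynomial and that the data act only on an interval $[0,a]$, $a<1$, where they satisfy a growth condition and an error bound. Then every orbit has the form $x_n=x^*+r\sqrt{2k_n+1}\,t^{k_n}+o(1)$, where $r\ge0$ and $k_n=\lfloor \log n/(2\log(1/a))\rfloor$. If no iterate exceeds $x^*$ at $t=1$, the convergence is linear. Otherwise $r>0$ and norm convergence fails. For the CQ algorithm on the same cone, with one homogeneous measurement given by a nonnegative nonincreasing weight, we also give a series test that decides norm convergence exactly.

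**Keywords.** Split equilibrium problem; Extragradient algorithm; Weak and strong convergence; Absolutely monotone function.

**2020 Mathematics Subject Classification.** 47J25, 47H09, 65K15.

## 1. Introduction

Let $C_1$ and $C_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $A:H_1\to H_2$ be bounded and linear, and let $T:C_1\to H_1$ be nonexpansive. For a bifunction $f_i$ on $C_i\times C_i$, write $EP(f_i)=\{z\in C_i: f_i(z,y)\ge0,\ \forall y\in C_i\}$. The split equilibrium and fixed point problem asks for
$$x^*\in Fix(T)\cap EP(f_1)\quad\text{with}\quad Ax^*\in EP(f_2).\tag{1.1}$$

The case $f_1=f_2=0$, $T=I$ is the split feasibility problem of Censor and Elfving [1]. In 2002, Byrne [2] proposed for it the CQ algorithm
$$x_{n+1}=P_{C_1}\big(x_n-\gamma A^*(Ax_n-P_{C_2}Ax_n)\big).\tag{1.2}$$

In 2012, He [3] treated monotone bifunctions by means of resolvents. In 2019, Wang, Zhang, Wang and Guo [4] treated pseudomonotone bifunctions of Lipschitz type by means of the extragradient step of [5]. With $Q_n^i(y;x)=\operatorname{argmin}_{z\in C_i}\{\lambda_nf_i(y,z)+\frac12\|z-x\|^2\}$ and $x_0\in C_1$, their iteration is
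$$\begin{cases}\bar s_n=P_{C_2}Ax_n,\quad y_n=Q_n^2(\bar s_n;\bar s_n),\quad s_n=Q_n^2(y_n;\bar s_n),\\ v_n=P_{C_1}\big(x_n-\gamma A^*(Ax_n-s_n)\big),\quad z_n=Q_n^1(v_n;v_n),\quad w_n=Q_n^1(z_n;v_n),\\ l_n=\beta_nx_n+(1-\beta_n)w_n,\quad x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_{C_1}Tl_n.\end{cases}\tag{1.3}$$
For weakly continuous bifunctions they proved weak convergence, and they obtained strong convergence by adding a hybrid projection step. They tested (1.3) on a set of polynomials with nonnegative coefficients in $L^2[0,1]$, where the unmodified iteration converged quickly in norm.

Norm convergence does not hold in general. In 2004, Hundal [6] constructed a cone and a hyperplane for which alternating projections converge only weakly; see also [7, 8]. Counterexamples are now known for the Douglas–Rachford algorithm [9, 10] and for FISTA [11]. In 2026, Bauschke and Tung [12] gave a family of cones with orbits that step through the generating rays and converge only weakly. These examples use sets designed for the purpose. In the positive direction, Bauschke and Borwein [13] proved norm convergence for the positive cone of a Hilbert lattice and a hyperplane meeting it. Borwein, Sims and Tam [14] gave further sufficient conditions aimed at problems that occur in practice.

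For a given problem, one would like to know which orbits converge in norm and what the remaining orbits look like. We answer both questions for a class of problems on the closed cone $K$ generated by the test set of [4]. Suppose that the solution $x^*$ is a polynomial and that the data act only on $[0,a]$, $a<1$, with the growth condition and error bound (d1)–(d2) of Section 3. Then every orbit of (1.3) satisfies
$$\big\|x_n-x^*-r\sqrt{2k_n+1}\,t^{k_n}\big\|\to0,\qquad k_n=\Big\lfloor\frac{\log n}{2\log(1/a)}\Big\rfloor,\tag{1.4}$$
for some $r\ge0$. Thus the error is asymptotically a single monomial, whose degree does not depend on the bifunctions, the operators, the parameters or the initial point. Moreover, $r>0$ exactly when $x_n(1)>x^*(1)$ for some $n$, and all other orbits converge linearly. In particular, failure of norm convergence is always visible in a single iterate. We know of no earlier description of this kind for all orbits of a projection method that can fail to converge in norm.

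We then allow a measurement to reach $t=1$. For (1.2) on $K$ with the single constraint $\int_0^1gx=0$, where $g\ge0$ is nonincreasing, we give a necessary and sufficient condition on the moments of $g$ for norm convergence.

Several ideas are borrowed. The picture of an orbit sliding along a weakly null curve of generators is Hundal's. The comparison sequence of Lemma 3.2 is an instance of Moreau's catching-up scheme [15]. The principle that a projection decreases an energy whose gradient flow preserves the set is classical [16]. Summing over levels with a lower bound on the slope follows the Łojasiewicz method; see [17].

## 2. Preliminaries

Throughout, $H$ is the real space $L^2[0,1]$, $a\in(0,1)$ is fixed, $\chi$ is the indicator function of $[0,a]$, and $|h|_a=\int_0^a|h|\le\|\chi h\|$. For a closed convex cone $C\subset H$, put $C^+=\{h:\langle h,y\rangle\ge0,\ \forall y\in C\}$. Then
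$$P_Ch-h\in C^+,\qquad\langle P_Ch-h,P_Ch\rangle=0,\qquad\forall h\in H.\tag{2.1}$$

Let $K_{j,N}$ be the convex cone generated by $t^j,\dots,t^N$, let $K_j$ be the closure of $\bigcup_NK_{j,N}$, and let $K=K_0$. Since the union is increasing,
$$P_{K_{j,N}}h\to P_{K_j}h\quad\text{as }N\to\infty.\tag{2.2}$$
The unit vectors $b_k=\sqrt{2k+1}\,t^k$ converge weakly to $0$. They satisfy $\langle b_k,b_l\rangle=\sqrt{(2k+1)(2l+1)}/(k+l+1)$, so $\|b_k-b_l\|\to0$ as $k/l\to1$.

**Proposition 2.1.** *The cone $K_j$ consists of the series $x=\sum_{k\ge j}\hat x_kt^k$ with $\hat x_k\ge0$ that belong to $H$. A weakly convergent sequence in $K$ converges locally uniformly in the unit disc.*

*Proof.* Such a series is the limit in $H$ of its partial sums, by dominated convergence. It is nondecreasing on $[0,1)$, so
$$|x(\zeta)|\le x(|\zeta|)\le\frac1{c-|\zeta|}\int_0^cx,\qquad\zeta\in\mathbb C,\ |\zeta|<c\le1.\tag{2.3}$$
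By Montel's theorem, a bounded sequence of such series has a subsequence converging locally uniformly to a series of the same kind. This limit agrees with the weak limit when the latter exists. Both assertions follow. □

We write $x=x^{<N}+x^{\ge N}$ for the splitting of $x\in K$ by degree. We also set
$$x(1)=\sum_k\hat x_k=\lim_{k\to\infty}(k+1)\langle x,t^k\rangle\in[0,\infty],\tag{2.4}$$
where the second equality follows by monotone convergence.

**Proposition 2.2.** *For $y\in K_j$ and integers $m,N\ge1$,*
$$\|\chi y\|\le a^j\|y\|,\qquad\|y-t^my\|\le\frac m{j+1}\|y\|,\qquad\|y^{<N}\|\le Na^{-N}|y|_a.$$

*Proof.* The first inequality follows from $y(at)\le a^jy(t)$. For the second, note that $1-t^m\le m(1-t)$, that $y^2$ is a nonnegative combination of the $t^i$ with $i\ge2j$, and that $\int_0^1(1-t)^2t^i=\frac2{(i+2)(i+3)}\int_0^1t^i$. For the third, use $\|t^k\|\le1$ and $|t^k|_a\ge a^N/N$ for $k<N$. □

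We consider bifunctions $f$ on a nonempty closed convex set $C$ in a Hilbert space such that, for all $x,y,z\in C$:

(b1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(b2) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$, where $c_1,c_2>0$;

(b3) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3.** (cf. [5]) *Let $f$ satisfy* (b2) *and* (b3)*, and let $x\in C$ and $\lambda>0$. Let $y$ and $w$ minimize $\lambda f(x,\cdot)+\frac12\|\cdot-x\|^2$ and $\lambda f(y,\cdot)+\frac12\|\cdot-x\|^2$ over $C$, respectively. Then, for all $p\in C$,*
$$\|w-p\|^2\le\|x-p\|^2-(1-2\lambda c_1)\|x-y\|^2-(1-2\lambda c_2)\|y-w\|^2+2\lambda f(y,p).$$

*Proof.* Strong convexity gives
$$2\lambda f(y,w)+\|w-x\|^2+\|w-p\|^2\le2\lambda f(y,p)+\|p-x\|^2,$$
$$2\lambda f(x,y)+\|y-x\|^2+\|w-y\|^2\le2\lambda f(x,w)+\|w-x\|^2.$$
Add these inequalities and apply (b2). □

## 3. Main results

In this section, $x^*\in K$ is a polynomial of degree at most $d$, possibly zero. The first lemma shows that an error which is small on $[0,a]$ is close to a nonnegative combination of high powers.

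**Lemma 3.1.** *There is $B=B(a,d)$ such that, for all $x\in K$ and $N\ge1$,*
$$\|x^{<d+1}-x^*\|\le B|x-x^*|_a,\qquad\operatorname{dist}(x-x^*,K_N)\le(2B+1)Na^{-N}|x-x^*|_a.$$

*Proof.* We claim that $\|v\|\le B|v+y|_a$ for all polynomials $v$ of degree at most $d$ and all $y\in K_{d+1}$. Otherwise there are such pairs with $\|v_i\|=1$, $v_i\to v$ and $|y_i+v|_a\to0$. By (2.3) with $c=a$, a subsequence of $\{y_i\}$ converges locally uniformly in $|\zeta|<a$. Its limit is $-v$ and vanishes to order $d+1$ at the origin. Hence $v=0$, a contradiction.

Taking $v=x^{<d+1}-x^*$ and $y=x^{\ge d+1}$ gives the first inequality, and also $|y|_a\le(B+1)|x-x^*|_a$. The second inequality follows from $\operatorname{dist}(x-x^*,K_N)\le\|v\|+\|y^{<N}\|$ and Proposition 2.2. □

The next lemma shows that removing the powers one at a time, by projection, sweeps any element of $K_J$ into a single monomial.

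**Lemma 3.2.** *Let $J\ge1$, $h_J\in K_J$ and $h_j=P_{K_j}h_{j-1}$ for $j>J$. Then $\|h_j\|\le\|h_J\|$, $\|h_j-h_{j-1}\|\le\|h_J\|/j$ and $\operatorname{dist}(h_j,\mathbb R_+b_j)\to0$.*

*Proof.* The first assertion is clear. The second follows from $th_{j-1}\in K_j$ and Proposition 2.2. Since projections are nonexpansive, it suffices to prove the third when $h_J$ is a polynomial.

On polynomials vanishing at $0$, define the positive semidefinite form
$$D_j(p,q)=\int_0^1\frac{1-t}t\,(tp'-jp)(tq'-jq)\,dt,$$
and write $D_j(p)=D_j(p,p)$. Define a linear operator by $G_jt^l=(l-j)\big[(l+j)t^{l-1}-(l+j+1)t^l\big]$. A direct computation gives
$$D_j(t^k,t^l)=\frac{(k-j)(l-j)}{(k+l)(k+l+1)}=-\langle t^k,G_jt^l\rangle,\qquad k,l\ge1.\tag{3.1}$$

Let $2\le j\le N$, $p\in K_{j-1,N}$ and $q=P_{K_{j,N}}p$. Since $G_jt^j=0$, we have $q+\varepsilon G_jq\in K_{j,N}$ for small $\varepsilon>0$. Hence $\langle q-p,G_jq\rangle\ge0$, that is, $D_j(q)\le D_j(p,q)$. By the Cauchy–Schwarz inequality, $D_j(q)\le D_j(p)$. For $k,l\ge j-1$ we have $(k-j)(l-j)\le(k-j+1)(l-j+1)+1$. Thus (3.1) yields
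$$D_j(q)\le D_{j-1}(p)+\frac{\|p\|^2}{2j-2}.\tag{3.2}$$
Next, $(k+j+1)(l+j+1)=(2j+1)(k+l+1)+(k-j)(l-j)$. Therefore
$$\|q\|^2-\langle q,b_j\rangle^2=\sum_{k,l\ge j}\frac{\hat q_k\hat q_l\,(k-j)(l-j)}{(k+l+1)(k+j+1)(l+j+1)}\le\frac{D_j(q)}{2j+1}.\tag{3.3}$$

For large $N$, project $h_J$ successively onto $K_{J+1,N},\dots,K_{j,N}$. Apply (3.2) at each step and (3.3) at the end. Letting $N\to\infty$ and using (2.2), we obtain
$$\operatorname{dist}(h_j,\mathbb R_+b_j)^2\le\frac{D_J(h_J)+\|h_J\|^2(1+\log j)}{2j+1}\to0.\qquad\square$$

We state the main theorem for any sequence with two properties that are easy to check for projection methods.

**Theorem 3.3.** *Let $x^*\in K$ be a polynomial of degree at most $d$, let $\{x_n\}\subset K$, and put $e_n=x_n-x^*$. Suppose that there are $L>0$ and $u_n=\chi u_n\in H$ such that, for all $n\ge0$,*

(c1) $x_{n+1}-x_n+u_n\in K^+$;

(c2) $\|u_n\|^2+|e_n|_a^2\le L\big(\|e_n\|^2-\|e_{n+1}\|^2\big)$.

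*Then* (1.4) *holds with $r=\lim_n\|e_n\|$. Moreover, exactly one of the following occurs:*

(i) *$x_n(1)\le x^*(1)$ for all $n$, $r=0$, and $\sup_{[0,1]}|e_n|\le C\rho^n\|e_0\|$, where $C$ and $\rho<1$ depend only on $a,d,L$;*

(ii) *$x_n(1)>x^*(1)$ for some $n$, $r>0$, and $x_n(1)\to\infty$.*

*Proof.* Put $R=\|e_0\|$. In this proof, $C$ denotes constants depending only on $a,d,L$. By (c2), $\|e_n\|$ is nonincreasing and
$$\sum_n\big(\|u_n\|^2+|e_n|_a^2\big)\le LR^2.\tag{3.4}$$

Let $N_j=\lfloor a^{-2j}j^{-4}\rfloor$. By (3.4), $\sum_{i<N_j}\|u_i\|\le R\sqrt{LN_j}$. Summing (c1) and using Proposition 2.2, we get
$$\langle e_n-e_m,y\rangle\ge-\sqrt L\,Rj^{-2}\|y\|,\qquad y\in K_j,\quad m\le n\le N_j.\tag{3.5}$$

Let $m_j=\lceil4\log j/\log(1/a)\rceil$. Since $N_{j-1}/N_j\to a^2$, there is $j_0=j_0(a)\ge3$ such that $m_j\le j/2$ and $N_j-N_{j-1}\ge\frac12(1-a^2)N_j\ge1$ for $j\ge j_0$. By (3.4), we can choose $n_j\in(N_{j-1},N_j]$ such that $X_j=e_{n_j}$ satisfies $|X_j|_a\le CRj^2a^j$.

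Let $Y$ be the projection of $X_j$ onto $K_{j-m_j}$. Then $\|Y\|\le R$, and Lemma 3.1 gives $\|X_j-Y\|\le CRj^3a^{m_j}\le CR/j$. Since $t^{m_j+1}Y\in K_{j+1}$, Proposition 2.2 yields
$$\operatorname{dist}(X_j,K_{j+1})\le CR\,\frac{\log j}j,\qquad j\ge j_0.\tag{3.6}$$

Now we compare $\{X_j\}$ with the sequence of Lemma 3.2. Fix $J\ge j_0$, and put $h_J=P_{K_J}X_J$ and $h_j=P_{K_j}h_{j-1}$ for $j>J$. By (2.1), $h_j-h_{j-1}\in K_j^+$. Hence (3.5) and (3.6) give
$$\begin{aligned}\langle X_j,h_j\rangle-\langle X_{j-1},h_{j-1}\rangle&=\langle X_j-X_{j-1},h_j\rangle+\langle X_{j-1},h_j-h_{j-1}\rangle\\&\ge-\sqrt L\,R^2j^{-2}-\operatorname{dist}(X_{j-1},K_j)\,\|h_j-h_{j-1}\|\\&\ge-CR^2j^{-2}\log j.\end{aligned}$$
Also $\langle X_J,h_J\rangle=\|X_J\|^2-\operatorname{dist}(X_J,K_J)^2$. Summing and using (3.6) again, we find that
$$\langle X_j,h_j\rangle\ge\|X_J\|^2-\omega_JR^2,\qquad j\ge J,$$
where $\omega_J=C\log J/J$. Since $\|h_j\|\le\|X_J\|$, it follows that
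$$\|X_j-h_j\|^2+\big(\|X_J\|^2-\|X_j\|^2\big)\le2\omega_JR^2,\qquad j\ge J.\tag{3.7}$$
Both terms on the left are nonnegative.

Next, we prove (1.4). By (3.7) and Lemma 3.2, $\limsup_j\operatorname{dist}(X_j,\mathbb R_+b_j)^2\le2\omega_JR^2$ for every $J$. Since $\omega_J\to0$ and $\|X_j\|\to r$, we get $X_j-rb_j\to0$. For $N_j<n\le N_{j+1}$, (3.5) gives
$$\langle e_n,b_{j+1}\rangle\ge\langle X_j,b_{j+1}\rangle-o(1)=r-o(1)\quad\text{as }j\to\infty.$$
As $\|e_n\|\to r$, this implies $e_n-rb_{j+1}\to0$. For these $n$ we have $k_n/j\to1$, so $b_{k_n}-b_{j+1}\to0$. This proves (1.4).

Suppose that $r>0$. Then $\langle e_n,b_{k_n}\rangle\to r$, whereas
$$\langle e_n,b_{k_n}\rangle\le\langle x_n,b_{k_n}\rangle\le x_n(1)\frac{\sqrt{2k_n+1}}{k_n+1}.$$
Hence $x_n(1)\to\infty$, and (ii) holds.

Finally, suppose that $r=0$. Choose $J=J(a,d,L)$ with $2\omega_J\le1/4$, and put $N=N_J$. Letting $j\to\infty$ in (3.7) gives $\|e_N\|\le\|X_J\|\le\|e_0\|/2$. Every tail of $\{x_n\}$ satisfies the same hypotheses, so $\|e_{n+N}\|\le\|e_n\|/2$ for all $n$. Thus $\|e_n\|\le2\rho^n\|e_0\|$ with $\rho=2^{-1/N}$, and $U=\sum_n\|u_n\|$ is finite by (c2).

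Testing (c1) against $t^k$ and summing from $n$ to infinity, we get $\langle e_n,t^k\rangle\le Ua^k$. By (2.4), $x_n(1)\le x^*(1)$. Write $e_n=v+y$ as in the proof of Lemma 3.1. Then $0\le y\le y(1)\le-v(1)$, so $\sup|e_n|\le2\sup|v|\le C\|e_n\|$. Hence (i) holds. □

We now turn to (1.3), with $H_1=H$ and $C_1=K$. Let $f_1,f_2$ satisfy (b1)–(b3). As in [4], the parameters satisfy, for some $\delta>0$,
$$\gamma>0,\quad\gamma\|A\|^2<1,\quad\lambda_n\ge\delta,\quad2\lambda_n\max\{c_1,c_2\}\le1-\delta,\quad\alpha_n,\beta_n\in[\delta,1-\delta].\tag{3.8}$$
We impose two conditions on the data, with constants $L_0,\eta>0$.

(d1) $Ah=A(\chi h)$ for $h\in H$, and $x-Tx$ vanishes on $(a,1]$ for $x\in K$. Each $f_1(x,\cdot)$ is the restriction of a continuous convex function on $H$ whose subgradients $\xi$ at any $y\in K$ satisfy
$$\xi=\chi\xi,\qquad\|\xi\|\le L_0\big(\|\chi(x-x^*)\|+\|\chi(y-x^*)\|\big).$$

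(d2) At least one of the following holds for all $x\in K$:

- $f_1(x,x^*)\le-\eta\|\chi(x-x^*)\|^2$;
- $\|x-Tx\|\ge\eta\|\chi(x-x^*)\|$;
- $\|Ax-Ax^*\|\ge\eta\|\chi(x-x^*)\|$, and $f_2(y,Ax^*)\le-\eta\|y-Ax^*\|^2$ for all $y\in C_2$.

**Theorem 3.4.** *Let the polynomial $x^*\in K$ solve* (1.1) *with $C_1=K$. Assume* (b1)–(b3), (3.8), (d1) *and* (d2)*. Then, for every $x_0\in K$, the sequence generated by* (1.3) *satisfies* (1.4) *and the alternative* (i)–(ii) *of Theorem 3.3.*

*Proof.* We verify (c1) and (c2). The optimality condition for $w_n$ reads $w_n=P_K(v_n-\lambda_n\xi_n)$, where $\xi_n$ is a subgradient at $w_n$ of the extension of $f_1(z_n,\cdot)$. Apply (2.1) to $v_n$, $w_n$ and $P_KTl_n$. This gives (c1) with
$$u_n=(1-\alpha_n)\Big[l_n-Tl_n+(1-\beta_n)\big(\gamma A^*(Ax_n-s_n)+\lambda_n\xi_n\big)\Big],$$
and $u_n=\chi u_n$ by (d1).

By pseudomonotonicity, $f_1(z_n,x^*)\le0$ and $f_2(y_n,Ax^*)\le0$. Lemma 2.3 and the projection inequality give
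$$\|s_n-Ax^*\|^2\le\|Ae_n\|^2-\|Ax_n-\bar s_n\|^2-\delta\|\bar s_n-y_n\|^2+2\delta f_2(y_n,Ax^*).\tag{3.9}$$
In particular, $\|Ax_n-s_n\|^2\le2\langle Ae_n,Ax_n-s_n\rangle$. As in [4], we then have
$$\begin{aligned}\|v_n-x^*\|^2&\le\|e_n\|^2-\gamma(1-\gamma\|A\|^2)\|Ax_n-s_n\|^2,\\ \|w_n-x^*\|^2&\le\|v_n-x^*\|^2-\delta\|z_n-w_n\|^2+2\delta f_1(z_n,x^*),\\ \|l_n-x^*\|^2&=\beta_n\|e_n\|^2+(1-\beta_n)\|w_n-x^*\|^2-\beta_n(1-\beta_n)\|x_n-w_n\|^2,\\ \|P_KTl_n-x^*\|^2&\le\|l_n-x^*\|^2-\|Tl_n-P_KTl_n\|^2,\\ \|e_{n+1}\|^2&=\alpha_n\|e_n\|^2+(1-\alpha_n)\|P_KTl_n-x^*\|^2-\alpha_n(1-\alpha_n)\|x_n-P_KTl_n\|^2.\end{aligned}$$
Put $\Delta_n=\|e_n\|^2-\|e_{n+1}\|^2$. Combining these relations, we obtain
$$\|Ax_n-s_n\|^2+\|z_n-w_n\|^2+\|x_n-w_n\|^2+\|x_n-Tl_n\|^2-f_1(z_n,x^*)\le C\Delta_n,$$
with $C$ independent of $n$ and $x_0$. Thus $z_n,w_n,l_n,Tl_n$ all lie within $C\sqrt{\Delta_n}$ of $x_n$.

We claim that $\|\chi e_n\|\le C\sqrt{\Delta_n}$. In the first two cases of (d2), apply the assumed inequality at $z_n$ and at $l_n$, respectively. In the third case, (3.9) and the identity $Ae_n=(Ax_n-\bar s_n)+(\bar s_n-y_n)+(y_n-Ax^*)$ give $\|s_n-Ax^*\|\le\theta\|Ae_n\|$ for a fixed $\theta<1$. Hence $\eta(1-\theta)\|\chi e_n\|\le\|Ax_n-s_n\|$, and the claim follows.

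By (d1), $\|\xi_n\|\le C\sqrt{\Delta_n}$, and so $\|u_n\|\le C\sqrt{\Delta_n}$. This proves (c2). □

For $A=\chi$ and $C_2=\{\chi x^*\}$, the CQ algorithm extrapolates $x^*$ from its values on $[0,a]$.

**Corollary 3.5.** *Let $x^*\in K$ be a polynomial, $0<\gamma<2$, $x_0\in K$ and*
$$x_{n+1}=P_K\big(x_n-\gamma\chi(x_n-x^*)\big).\tag{3.10}$$
*Then the conclusions of Theorem 3.3 hold. The initial points for which norm convergence fails form a dense open subset of $K$.*

*Proof.* Take $u_n=\gamma\chi e_n$ and use $\|e_{n+1}\|^2\le\|e_n\|^2-\gamma(2-\gamma)\|\chi e_n\|^2$. The iteration map is nonexpansive, so $r$ depends continuously on $x_0$. The initial points $x_0+(x^*(1)+1)t^k$ fall under (ii) and tend to $x_0$ as $k\to\infty$. □

Next, we consider a measurement that may involve the whole interval. Let $g\in H$ be nonzero, nonnegative and nonincreasing. With $Ax=\langle g,x\rangle$ and $C_2=\{0\}$, the CQ algorithm is
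$$x_0\in K,\qquad x_{n+1}=P_K\big(x_n-\gamma\langle g,x_n\rangle g\big),\qquad0<\gamma\|g\|^2<2.\tag{3.11}$$
For $\gamma\|g\|^2=1$, this is the method of alternating projections for $K$ and $g^\perp$. Put
$$m_k=\int_0^1g(t)t^k\,dt,\qquad q_k=1-\frac{m_{k+1}}{m_k},\qquad S=\sum_{k\ge0}\frac1{(k+1)^2q_k}.$$

**Theorem 3.6.** *For such $g$, every orbit of* (3.11) *converges weakly to $0$. If $S=\infty$, every orbit converges in norm. If $S<\infty$, no orbit with $x_0\neq0$ converges in norm.*

*Proof.* Put $\ell_n=\langle g,x_n\rangle$, $\tau_n=\gamma\ell_n$ and $r=\lim\|x_n\|$. The iteration map is nonexpansive and positively homogeneous, and
$$\|x_{n+1}\|^2\le\|x_n\|^2-\gamma(2-\gamma\|g\|^2)\ell_n^2.\tag{3.12}$$
Hence $\ell_n\to0$. Weak convergence follows because $K\cap g^\perp=\{0\}$. We may assume that $\|x_0\|=1$. By (2.1),
$$\|x_{n+1}-x_n\|^2\le\tau_n(\ell_n-\ell_{n+1}),\qquad\|x_n\|^2-\|x_{n+1}\|^2=\|x_{n+1}-x_n\|^2+2\tau_n\ell_{n+1}.\tag{3.13}$$
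In particular, $\ell_n$ is nonincreasing.

*Step 1. A lower bound on the decrease of $\ell_n$.* Write $g(t)=\mu([t,1])$ almost everywhere, with $\mu$ a positive measure on $(0,1]$. The sequences
$$(k+1)m_k=\int t^{k+1}d\mu,\qquad\kappa_k:=(k+1)(k+2)q_km_k=\int t^{k+1}\big(1+(k+1)(1-t)\big)d\mu$$
are nonincreasing, because their integrands are. In particular, $(k+2)q_k\ge1$. The moment sequences $m_k$ and $m_k-m_{k+1}$ are log-convex. Hence $q_k$ is nonincreasing and $\kappa_{k-1}/\kappa_k$ is bounded. Define the decreasing sequences
$$\varepsilon_k=2\sqrt{k+1}\,m_k,\qquad\sigma_k=\frac{\kappa_k}{2\sqrt{k+1}}=\frac{(k+2)q_k\varepsilon_k}4.$$
Then $\varepsilon_k\to0$ and $\varepsilon_k-\varepsilon_{k+1}\le q_k\varepsilon_k$. For $0<s\le\varepsilon_0$, let $j(s)=\max\{k:\varepsilon_k\ge s\}$. For $x\in K_k$ we have
$$\langle g,x\rangle\le(k+1)m_k\sum_{i\ge k}\frac{\hat x_i}{i+1}\le2(k+1)m_k\langle x,t^k\rangle\le\varepsilon_k\|x\|.$$

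Suppose that $x_{n+1}\ne0$, and let $\nu=\nu_n$ be the lowest degree occurring in it. By (2.1), $x_{n+1}-x_n+\tau_ng$ is orthogonal to $t^\nu$ and has nonnegative inner product with $t^{\nu+1}$. Therefore
$$\tau_nq_\nu m_\nu\le\|x_{n+1}-x_n\|\,\|t^\nu-t^{\nu+1}\|\le(\nu+1)^{-3/2}\|x_{n+1}-x_n\|.$$
Thus $\tau_n\sigma_\nu\le\|x_{n+1}-x_n\|$. With (3.13), we conclude that
$$\tau_n\sigma_{\nu_n}^2\le\ell_n-\ell_{n+1},\qquad\nu_n\le j(\ell_{n+1}).\tag{3.14}$$
Call $n$ *regular* if $\ell_{n+1}>\ell_n/2$. For regular $n$, we have $\nu_n\le j(s/2)$ for all $s\in[\ell_{n+1},\ell_n]$. The sum of $\ell_n$ over the other indices is at most $2\ell_0$.

*Step 2. If $S<\infty$, then $r>0$.* Summing (3.13), and using (3.14) for regular $n$, we get
$$1-r^2\le3\gamma\ell_0^2+2\int_0^{\ell_0}\frac{s\,ds}{\sigma_{j(s/2)}^2}.$$
The right side tends to $0$ with $\ell_0$, because
$$\int_0^{\varepsilon_0}\frac{s\,ds}{\sigma_{j(s)}^2}\le\sum_k\frac{q_k\varepsilon_k^2}{\sigma_k^2}\le16S.$$
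By homogeneity, there is $\theta>0$ such that $\ell_n<\theta\|x_n\|$ for a single $n$ implies $r>0$.

If $r=0$, it follows from (3.12) that $x_n\to0$ linearly, so $\sum\tau_n<\infty$. Summing (2.1) against $t^k$ gives $\langle x_0,t^k\rangle\le m_k\sum\tau_n$. The tail of $S$ starting at $k$ is at least $1/((k+1)q_k)$. Hence $kq_k\to\infty$, and so $km_k\to0$. By (2.4), $x_0(1)=0$, a contradiction.

*Step 3. An energy inequality.* For the converse, suppose that $r>0$ for some $x_0$. By continuity of $r$, we may take $x_0$ to be a polynomial of norm $1$. From now on, $C$ depends only on $g,\gamma,r$. For $x\in K$, put
$$E(x)=\int_0^1t(1-t)x'(t)^2dt,\qquad\Gamma(x)=\int_{(0,1)}t(1-t)x'(t)\,d\mu.$$
Formula (3.1) with $j=0$ and the monotonicity of $x'$ give, respectively,
$$E(x)\ge\tfrac N2\|x^{\ge N}\|^2,\qquad(1-t)x'(t)\le\sqrt{6E(x)}.\tag{3.15}$$
In particular, $\Gamma(x)\le C\sqrt{E(x)}$.

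Suppose that $E_n=E(x_n)$ is finite, and let $p=P_{K_{0,N}}(x_n-\tau_ng)$. As in Lemma 3.2, $G_0p=(t(1-t)p')'$ is a feasible direction at $p$. Hence $\langle p-x_n+\tau_ng,G_0p\rangle\ge0$, and termwise integration by parts yields
$$E(p)\le\sqrt{E_nE(p)}+\tau_n\Gamma(p).$$
So $\sqrt{E(p)}\le\sqrt{E_n}+C$ and $E(p)\le E_n+2\tau_n\Gamma(p)$. As $N\to\infty$, $p'\to x_{n+1}'$ pointwise on $[0,1)$, by (2.2) and Proposition 2.1. Apply Fatou's lemma to $E$ and dominated convergence to $\Gamma$, using (3.15) and $\int t\,d\mu<\infty$. This gives
$$\sqrt{E_{n+1}}\le\sqrt{E_n}+C,\qquad E_{n+1}\le E_n+2\tau_n\Gamma(x_{n+1}).\tag{3.16}$$
Since $x_n^{<N}\to0$ for each $N$ while $\|x_n\|\ge r$, (3.15) also gives $E_n\to\infty$.

*Step 4. Two bounds for $\Gamma$.* We have $\Gamma(1)=0$ and $\Gamma(t^k)\le\kappa_{k-1}\le C\kappa_k$ for $k\ge1$. We first show that
$$\sum_n\tau_n\Gamma(x_{n+1}^{<M})\le CM,\qquad M\ge1.\tag{3.17}$$
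Only indices with $\nu_n<M$ contribute. Since $\sum_{k<M}\hat x_k\le\sqrt{2M}\|x\|$ on $K$, each term is at most $C\sqrt M\,\tau_n\kappa_{\nu_n}$. The sum of $\tau_n\kappa_{\nu_n}$ over the irregular indices is at most $C$. Put $\phi(s)=\sqrt{i+1}/\sigma_i$ with $i=\min\{j(s),M-1\}$. By (3.14), the sum over the contributing regular indices is at most
$$2\int_0^{\ell_0}\phi(s/2)\,ds\le4\sum_{i<M-1}\frac{\sqrt{i+1}\,q_i\varepsilon_i}{\sigma_i}+\frac{4\sqrt M\,\varepsilon_{M-1}}{\sigma_{M-1}}\le C\sqrt M.$$
This proves (3.17).

Next, let $1\le M<N$, and let $x\in K$ satisfy $\|x\|\ge r$ and $E(x)\le r^2N/8$. We show that
$$\Gamma(x^{\ge M})\le CN^2q_M\langle g,x\rangle.\tag{3.18}$$
For the degrees $M\le k<N$, it suffices to note that $\Gamma(t^k)\le CN^2q_Mm_k$. Let $y=x^{\ge N}$ and $t_0=1-1/N$. Use (3.15) for $t\ge t_0$, and use $ty'(t)\le(t/t_0)^Nt_0y'(t_0)$ for $t<t_0$. We obtain
$$t(1-t)y'(t)\le C\sqrt N\,t^N\big(1+N(1-t)\big).$$
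Hence $\Gamma(y)\le C\sqrt N\kappa_{N-1}\le CN^2q_M\varepsilon_{N-1}$. Also $\|y\|\le r/2$ by (3.15), so
$$\langle g,x\rangle\ge\frac{\varepsilon_{N-1}}2\sum_{k<N}\frac{\hat x_k}{\sqrt{k+1}}\ge\frac{\varepsilon_{N-1}}2\|x^{<N}\|\ge\frac{r\varepsilon_{N-1}}4.$$
This proves (3.18).

*Step 5. If $r>0$, then $S<\infty$.* Let $n(i)$ be the first index with $E_n>4^i$. By (3.16), $E_{n(i)}\le2\cdot4^i$ for large $i$. Hence $I_i=\{n:n(i)\le n<n(i+1)\}$ is nonempty, and $E_{n+1}\le8\cdot4^i$ for $n\in I_i$. Sum (3.16) over $I_i$, and apply (3.17) and (3.18) with $N=\lceil64\cdot4^i/r^2\rceil$ and $M=4^{i-i_0}$. This gives
$$2\cdot4^i\le C4^{i-i_0}+C16^iq_{4^{i-i_0}}\sum_{n\in I_i}\tau_n\ell_{n+1}.$$
Fix $i_0\ge0$ with $C4^{-i_0}\le1$. Since $\sum_n\tau_n\ell_{n+1}<\infty$ by (3.13), we get $\sum_i1/(4^iq_{4^i})<\infty$. As $q_k$ is nonincreasing, $S<\infty$. □

**Remark 3.7.** The unitary map $x\mapsto e^{-s/2}x(e^{-s})$ carries $K$ onto the cone of nonnegative sums of the exponentials $e^{-(k+1/2)s}$ in $L^2(0,\infty)$. Thus (3.10) fits a decay curve that is observed only after the time $s_0=\log(1/a)$. In these terms, (1.4) says that any persistent error is one spurious exponential, with rate asymptotic to $\log n/(2s_0)$. The assumption that $x^*$ is a polynomial enters through Lemma 3.1. We make no claim about other solutions.

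## 4. Examples

In this section, we illustrate the theorems by examples that can be worked out by hand.

**Example 4.1.** Take the data of [4, Example 4.1] on $K$, with each integral over $[0,1]$ replaced by one over $[0,a]$. That is, $T=I$, $H_2=l^2$, $C_2=\{y:y_1=0,\ y_i\ge0,\ \|y\|\le30\}$ and
$$f_1(x,y)=\int_0^ax(y-x),\qquad f_2(y,z)=\langle y,z-y\rangle,\qquad Ax=\Big(\int_0^ax\Big)\big(1,\tfrac12,\tfrac14,\dots\big).$$
Theorem 3.4 applies with $x^*=0$. For every $a<1$ and all parameters satisfying (3.8), no orbit with $x_0\neq0$ converges in norm. This includes the three initial points used in [4]. At $a=1$ the bifunction $f_1$ is strongly monotone, which accounts for the fast convergence reported there.

**Example 4.2.** For any polynomial $x^*\in K$, let $A=\chi$, $C_2=\{\chi x^*\}$, $f_2=0$, $Tx=x-\chi(x-x^*)$ and $f_1(x,y)=\langle Fx,y-x\rangle$, where
$$Fx=\big(1+20e^{-\|\chi(x-x^*)\|}\big)\chi(x-x^*).$$
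The operator $F$ is Lipschitz. It is pseudomonotone, being a positive multiple of a monotone operator. It is not monotone, since $s(1+20e^{-s})$ decreases near $s=2$. The mapping $T$ is nonexpansive and does not map $K$ into itself. Theorem 3.4 applies, and norm convergence fails whenever $x_0(1)>x^*(1)$. By Proposition 2.1, $f_1$ is also weakly continuous, so all hypotheses of the weak convergence theorem of [4] hold.

**Example 4.3.** In (3.10), take $x^*=1$ and $x_0=0$. Since $\langle a-\chi,t^k\rangle\ge0$, with equality for $k=0$, we have $P_K(c+c'\chi)=c+c'a$ for $c,c'\ge0$. If $\gamma a\le1$, then $x_n=1-(1-\gamma a)^n$ for $n\ge1$. If $\gamma a>1$, then $x_1(1)=\gamma a>x^*(1)$. Thus, for $0<\gamma<2$, this orbit converges in norm if and only if $\gamma\le1/a$.

**Example 4.4.** In (3.10), take $x^*=0$, $\gamma=1$ and $a=1/2$. Put $\Delta_n=\|x_n\|^2-\|x_{n+1}\|^2$. Then $\|\chi x_n\|^2\le\Delta_n$, and $2\langle\chi x_n,x_{n+1}\rangle\le\Delta_n$ by (2.1). Testing (c1) against $t^5(x_n+x_{n+1})\in K$ gives
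$$\int_0^1t^5(x_{n+1}^2-x_n^2)\ge-\tfrac32a^5\Delta_n.$$
Since $\int_0^1t^5x_0^2\ge\|x_0\|^2/6$, summation yields $r^2\ge(\frac16-\frac3{64})\|x_0\|^2$. So at least one third of the initial error survives, for every $x_0\in K$.

**Example 4.5.** For $g=(1-t)^\beta$ with $\beta\ge0$, we have $q_k=(\beta+1)/(k+\beta+2)$. Hence all orbits of (3.11) converge in norm.

For $g=\exp(-|\log(1-t)|^p)$ with $p>1$, integration by parts gives
$$(k+2)q_k=1+\frac p{m_k}\int_0^1t^{k+1}|\log(1-t)|^{p-1}g(t)\,dt.$$
For large $k$, $m_k\ge c\,g(1-1/k)/k$ with $c>0$. Hence the region $1-t\notin[k^{-2},k^{-1/2}]$ contributes $o(m_k)$ both to this integral and to $m_k$. It follows that $kq_k$ is of order $(\log k)^{p-1}$. By Theorem 3.6, all orbits converge in norm when $p\le2$, and no nonzero orbit does when $p>2$.
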